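# Data-Driven Incremental Stabilization of Nonlinear Homogeneous Networks: A Carrier Approach with Sample Complexity Quadratic in the Subsystem Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We design controllers that render an unknown network of discrete-time, degree-one homogeneous subsystems incrementally globally asymptotically stable (δ-GAS). Existing nonparametric certificates of this property cover a unit sphere with samples, at a cost exponential in the subsystem dimension $\mathsf n$. We show that design needs no such covering. The subsystems are assumed Lipschitz, with Lipschitz Jacobians away from zero state and one input channel that always acts. Transitions are sampled at adaptively chosen points, with relative noise below a constant times $1/\mathsf n$. If the subsystems have unknown quadratic incremental control Lyapunov functions whose known gains satisfy a small-gain condition, then $O(\mathsf n^2)$ samples per subsystem yield a periodic controller with a deterministic, global guarantee. For bounded in-degree, this count, the decay rate and the maximum-norm overshoot are independent of the number of subsystems. The controller uses neighboring states and one broadcast scalar per period. For a single system, exponential incremental stabilizability replaces the quadratic assumption and $O(\mathsf n)$ samples suffice. For deterministic learners this order is optimal at dimension-free overshoot, whereas a static feedback with a homogeneous Lyapunov function of the state difference requires exponentially many samples.

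## 1. Introduction

Incremental stability asks that the solutions of a system approach one another, with a bound determined by their initial distance (Angeli 2002). It underlies synchronization, observer design and symbolic control. It is hard to establish from data, because it constrains every pair of states, including arbitrarily close ones.

For degree-one homogeneous dynamics, information on the unit sphere extends to the whole space. Zaker, Angeli and Lavaei (2025) use this fact and a small-gain argument in a scenario test for δ-GAS of an unknown network. Their test covers a sphere for each subsystem, so its sample count is exponential in the subsystem dimension. They leave the corresponding control design problem open. One might expect design to be at least as expensive as verification. However, a designer can choose which part of the sphere the closed loop visits.

**State of the art.** Sample-based stability certificates exploiting homogeneity appear in Kenanian et al. (2019) and Lavaei and Angeli (2023). The survey by Samari et al. (2026) discusses the exponential cost of sampling-based certification and its reduction by compositional methods. Small data sets suffice for design when the dynamics lie in the span of a known finite dictionary. This is the setting of Hu et al. (2024) for contraction, Zaker et al. (2024) for incremental input-to-state stability (δ-ISS), and Zaker et al. (2026) for infinite networks.

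Other results concern most initial states under a given distribution (Boffi et al. 2020; Koochakzadeh and Makin 2026), or a locally optimal policy from one initial state (Pfrommer et al. 2023). With a known model, control contraction metrics give controllers that track a supplied reference (Manchester and Slotine 2017). Closed-loop δ-GAS is a different requirement, since neither of the two compared solutions is known to the other's controller. To our knowledge, no published method achieves it for a nonparametric class with arbitrarily large nonlinearity from a number of samples polynomial in the dimension.

**Original contribution.** Our controller measures the size of the state and launches a fixed decaying trajectory, the *carrier*, at a larger amplitude. The true state is then a small relative perturbation of the carrier. By homogeneity, every solution stays in the same few narrow cones, and only the Jacobians on their axes must be learned. Under the regularity and sampling assumptions of Section 2, we prove the following.

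1. One finite carrier certifies δ-GAS, and δ-ISS for disturbances with a prescribed bound (Theorem 4.3).
2. For bounded-degree networks with quadratic δ-ISS control Lyapunov functions and a small-gain condition, a carrier can be learned from $O(\mathsf n^2)$ noisy samples per subsystem. The gains must be known, but the functions need not be (Theorem 5.2).
3. For a single exponentially incrementally stabilizable system, $O(\mathsf n)$ samples suffice, with no Lyapunov template (Theorem 6.3).
4. Deterministic learners need linearly many samples for a dimension-free overshoot. They need exponentially many for a static feedback with a Lyapunov function of the form used by Zaker et al. (2025) (Proposition 7.1).

The gain has a price. We use a curvature bound and choose the sample points. The controller is periodic and, in a network, needs a broadcast scalar. Its overshoot is independent of dimension but can be large.

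Passing through a nonzero trajectory to obtain a usable linearization is the idea of the return method (Coron 1992). Periodically updated open-loop inputs scaled by the sampled state appear in Bennani and Rouchon (1995) and Morin and Samson (1999). Our search is a damped form of iterative linear-quadratic control (Li and Todorov 2004; see also Westenbroek et al. 2021 and Pfrommer et al. 2023). The Lyapunov update is the relaxation method of Motzkin and Schoenberg (1954).

## 2. Problem Description

### 2.1 Notation and Preliminaries

We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, $|\cdot|_F$ for the Frobenius norm, and $|e|_P=(e^\top Pe)^{1/2}$. For network vectors, $\|x\|=\max_i|x_i|$ and $\|(x,u)\|=\max\{\|x\|,\|u\|\}$. The same symbol denotes the induced matrix norm. The Jacobian of $f$ is $Df$, and $\iota$ is the first coordinate vector of an input space.

### 2.2 Discrete-Time Nonlinear Homogeneous Control Networks

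**Definition 2.1.** A network consists of $\mathcal M$ subsystems
$$x_i(k+1)=f_i(x_i(k),w_i(k),u_i(k))+v_i(k),\qquad w_i=(x_j)_{j\in\mathcal N_i}.$$
Here $u_i$ is the control input, $v_i$ is a disturbance, and $\mathcal N_i$ is a known set of at most $\Delta$ other subsystems. We put $z_i=(x_i,w_i,u_i)$ and $\mathsf n=\max_i\dim z_i$, and write the network as $x^+=f(x,u)+v$.

**Assumption 2.2.** The maps $f_i$ are unknown. For known $L,H\ge1$ and $b\in(0,1]$:

- **(A1)** $f_i$ is $L$-Lipschitz, and $f_i(sz_i)=sf_i(z_i)$ for $s\ge0$.
- **(A2)** $f_i$ is differentiable where $x_i\ne0$, and $|Df_i(z_i')-Df_i(z_i)|\le H|z_i'-z_i|/|x_i|$ whenever $|z_i'-z_i|\le|x_i|/2$.
- **(A3)** $|f_i(x_i,w_i,u_i+s\iota)-f_i(x_i,w_i,u_i)|\ge bs$ for $s\ge0$.

Homogeneity gives Euler's identity $Df_i(z)z=f_i(z)$. Combined with Taylor's formula, it yields
$$\big|f_i((1-h)z+h\zeta)-(1-h)f_i(z)-hDf_i(z)\zeta\big|\le Hh^2|\zeta-z|^2 \tag{2.1}$$
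whenever the $x_i$-part of $z$ has norm at least $1$, $h\ge0$ and $h|\zeta-z|\le1/2$.

**Assumption 2.3.** A *sample* at a chosen point $z_i$ returns $\hat f_i$ with $|\hat f_i-f_i(z_i)|\le\mathsf d|z_i|$. The point may depend on earlier samples, and the noise may be adversarial.

Suppose $|x_i|\ge1$, $|z_i|\le Z$ and $0<\varepsilon\le1$. A forward difference with step $h=\varepsilon/(2H\sqrt{\mathsf n})$ estimates each column of $Df_i(z_i)$ within $Hh+2\mathsf d(Z+1)/h$. Hence $\mathsf n+1$ samples give a matrix $\hat J$ with
$$|\hat J-Df_i(z_i)|\le\varepsilon,\qquad\text{provided that}\quad \mathsf d\le\frac{\varepsilon^2}{8H(Z+1)\mathsf n}. \tag{2.2}$$

The design goal is as follows. Given $\mathsf v\ge0$, any two closed-loop solutions with $\|v(k)\|,\|v'(k)\|\le\mathsf v$ should satisfy
$$\|x(k)-x'(k)\|\le C\mu^k\|x(0)-x'(0)\|+C\sum_{j<k}\mu^{k-1-j}\|v(j)-v'(j)\|, \tag{2.3a}$$
$$\|x(k)\|\le C\mu^k\|x(0)\|+C'\mathsf v, \tag{2.3b}$$
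for all initial states and all $k\ge0$, with $\mu<1$. Each solution has its own copy of the controller, started at time $0$. For $\mathsf v=0$, this is exponential δ-GAS with convergence to the origin. For $\mathsf v>0$, it is δ-ISS on the prescribed disturbance set.

## 3. δ-ISS Control Properties of Subsystems

We first give a control version of the subsystem certificates of Zaker et al. (2025).

**Definition 3.1.** Let $1\le\underline\alpha_i\le\overline\alpha$ and $\underline\alpha_iI\preceq P_i\preceq\overline\alpha I$. The function $\mathcal S_i(x_i,x_i')=|x_i-x_i'|_{P_i}^2$ is a *δ-ISS control Lyapunov function* with gains $\gamma_i,\rho_i\ge0$ if, for every $z_i$ and $(x_i',w_i')$, there is $u_i'$ such that
$$\mathcal S_i(f_i(z_i),f_i(z_i'))+\frac{|u_i-u_i'|^2}{\overline\alpha}\le\gamma_i\mathcal S_i(x_i,x_i')+\rho_i|w_i-w_i'|^2. \tag{3.1}$$
The *small-gain condition* holds with rate $\gamma\in(0,1)$ if
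$$\gamma_i+\rho_i\sum_{j\in\mathcal N_i}1/\underline\alpha_j\le\gamma^2\quad\text{for all }i. \tag{3.2}$$

Condition (3.2) bounds the row sums of the gain matrix, which suits the maximum norm. Zaker et al. (2025) bound its column sums. The two conditions coincide on a ring with identical gains and bounds.

For a single system, a weaker property will suffice.

**Definition 3.2.** The system $x^+=f(x,u)$ is *$(C_0,\gamma)$-incrementally stabilizable*, with $C_0\ge1$ and $\gamma\in(0,1)$, if for every solution $(x,u)$ and every $x'(0)$ there is a solution $(x',u')$ with
$$|x(k)-x'(k)|+|u(k)-u'(k)|\le C_0\gamma^k|x(0)-x'(0)|.$$

**Remark 3.3.** Let $\mathcal M=1$, and let (3.1) hold with $\gamma_1=\gamma^2$ for any function satisfying $|x-x'|^2\le\mathcal S_1(x,x')\le\overline\alpha|x-x'|^2$. Iterating gives Definition 3.2 with $C_0=2\overline\alpha$. The function need not be quadratic, continuous, or a function of $x-x'$. □

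## 4. Incremental GAS Certificate from a Carrier

Fix $0<\lambda<\mu<1$ and set $g=f/\lambda$. Bounded solutions of $g$ correspond to solutions of $f$ that decay like $\lambda^k$. Put $\Lambda=(\Delta+2)\max\{L,H\}/\lambda$. For $z=(x,u)$ we have $|z_i|\le\sqrt{\Delta+2}\,\|z\|$. Thus $g$ is $\Lambda$-Lipschitz, and
$$\|Dg(z')-Dg(z)\|\le\Lambda\|z'-z\|\quad\text{if }\min_i|x_i|\ge1\text{ and }\|z'-z\|\le\tfrac1{2\Lambda}. \tag{4.1}$$

**Definition 4.1.** An *$\varepsilon$-chain* on $[t_0,\tau]$ consists of points $\bar z(t)=(\bar x(t),\bar u(t))$, $t_0\le t<\tau$, and a final state $\bar x(\tau)$, such that
$$\min_i|\bar x_i(t)|\ge1,\qquad\|g(\bar z(t))-\bar x(t+1)\|\le\varepsilon\qquad(t_0\le t<\tau).$$
For $Y\ge1$ and $\theta\in(0,1)$, it is *$(Y,\theta)$-stabilized* by matrices $K(t)$ and norms $\|\cdot\|_t$ if, for all $e$,
$$\|K(t)\|\le Y,\qquad\|e\|\le\|e\|_t\le Y\|e\|,\qquad\|Dg(\bar z(t))(e,K(t)e)\|_{t+1}\le\theta\|e\|_t.$$
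A *$(Y,\theta,\varepsilon)$-carrier* of length $T$ is a $(Y,\theta)$-stabilized $\varepsilon$-chain on $[1,T]$, together with an input $\bar u(0)$, such that $\|g(0,\bar u(0))-\bar x(1)\|\le\varepsilon$ and all $\|\bar x(t)\|,\|\bar u(t)\|$ are at most $Y$. We set $\bar x(0)=0$ and $K(0)=0$.

The deviation $e$ from a chain scaled by $s\ge0$ evolves under the map
$$G_t(e,s)=g\big(s\bar x(t)+e,\ s\bar u(t)+K(t)e\big)-s\bar x(t+1).$$

**Lemma 4.2.** For a $(Y,\theta)$-stabilized $\varepsilon$-chain, put $\theta'=(1+\theta)/2$ and $r=(1-\theta)/(2\Lambda Y^3)$. If $t_0\le t<\tau$ and $\|e\|_t,\|e'\|_t\le rs$, then
$$\|G_t(e,s)-G_t(e',s)\|_{t+1}\le\theta'\|e-e'\|_t,\qquad\|G_t(0,s)\|_{t+1}\le Y\varepsilon s.$$

**Proof.** By homogeneity, take $s=1$. The second bound follows from the definition. On the convex set $\|e\|_t\le r$ we have $\|(e,K(t)e)\|\le Yr$. By (4.1), the derivative of $G_t(\cdot,1)$ there differs from its value at $0$ by at most $\Lambda Y^3r=\theta'-\theta$, as an operator from $\|\cdot\|_t$ to $\|\cdot\|_{t+1}$. This proves the first bound. ■

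A carrier defines the following controller. For $p\in\mathbb N$ and $0\le t<T$,
$$\begin{aligned}s_p&=R\big(\|x(pT)\|+\lambda^{-T}\mathsf v\big),\\ u(pT+t)&=\lambda^ts_p\bar u(t)+K(t)\big(x(pT+t)-\lambda^ts_p\bar x(t)\big).\end{aligned} \tag{4.2}$$

**Theorem 4.3.** Let (A1) and (A2) hold. Given $Y$ and $\theta$, define
$$\varepsilon_0=\frac{(1-\theta')r}{2Y},\qquad R=\frac{\Lambda+1}{\varepsilon_0},\qquad C_1=\Lambda Y+RY+\frac{R(\Lambda+1)Y^2}{1-\theta'}.$$
Let $T\ge2$ be the least integer with $C_1\lambda^T\le\mu^T$. For every $(Y,\theta,\varepsilon_0)$-carrier of length $T$ and every $\mathsf v\ge0$, controller (4.2) achieves (2.3) with
$$C=C_1Y,\qquad C'=C_1^2/(1-\mu)+C_1\lambda^{-T}.$$

**Proof.** Consider the first period. Write $s=s_0$ and $e(t)=\lambda^{-t}x(t)-s\bar x(t)$. Homogeneity gives
$$e(t+1)=G_t(e(t),s)+\lambda^{-t-1}v(t).$$

We first show that every solution enters the region of Lemma 4.2 and stays there. Both $\|e(0)\|$ and $\|\lambda^{-t-1}v(t)\|$ are at most $s/R$. Using only the Lipschitz bound at $t=0$,
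$$\|e(1)\|_1\le Y\big(\varepsilon_0+(\Lambda+1)/R\big)s=(1-\theta')rs.$$
If $\|e(t)\|_t\le rs$ with $1\le t<T$, the lemma gives
$$\|e(t+1)\|_{t+1}\le\theta'rs+Y(\varepsilon_0+1/R)s\le rs.$$
Hence $\|e(t)\|_t\le rs$ for $1\le t\le T$. In particular,
$$\|x(t)\|\le\lambda^t(Y+1)s\le C_1\lambda^t\big(\|x(0)\|+\lambda^{-T}\mathsf v\big),\qquad0\le t\le T. \tag{4.3}$$

Now take two solutions with amplitudes $s\ge s'$, and mark their differences by a tilde. For $t\ge1$, both deviations lie in the ball $\|e\|_t\le rs$. Also, for every $e'$,
$$\|G_t(e',s)-G_t(e',s')\|_{t+1}\le(\Lambda+1)Y^2\tilde s.$$
Lemma 4.2 therefore gives, for $1\le t<T$,
$$\|\tilde e(t+1)\|_{t+1}\le\theta'\|\tilde e(t)\|_t+(\Lambda+1)Y^2\tilde s+Y\lambda^{-t-1}\|\tilde v(t)\|.$$
For $t=0$ the same holds with $\Lambda Y\|\tilde x(0)\|$ as the first term. We sum this recursion, and use $\tilde s\le R\|\tilde x(0)\|$ and $\tilde x(t)=\lambda^t(\tilde e(t)+\tilde s\bar x(t))$. The result is
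$$\|\tilde x(t)\|\le C_1\lambda^t\|\tilde x(0)\|+Y\sum_{j<t}\lambda^{t-1-j}\|\tilde v(j)\|,\qquad0\le t\le T. \tag{4.4}$$

Both estimates hold in every period. Since $C_1\lambda^T\le\mu^T$, iteration yields
$$\|\tilde x(pT)\|\le\mu^{pT}\|\tilde x(0)\|+Y\sum_{j<pT}\mu^{pT-1-j}\|\tilde v(j)\|,\qquad\|x(pT)\|\le\mu^{pT}\|x(0)\|+\frac{C_1\mathsf v}{1-\mu}.$$
Applying (4.3) and (4.4) to the last, incomplete period proves (2.3). ■

**Remark 4.4.** The required length $T$ depends on $Y$ and $\theta$. The remaining task is therefore to construct chains that stay bounded, stabilized and away from zero, with constants independent of their length. □

## 5. Data-Driven Construction of Carriers for Interconnected Networks

In this section, (3.1) and (3.2) hold with known $\underline\alpha_i,\overline\alpha,\gamma_i,\rho_i$ and unknown $P_i$, and $\mu\in(\gamma,1)$ is given. A constant is *structural* if it depends only on $L,H,b,\Delta,\overline\alpha,\gamma,\mu$.

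Add a small structural $\eta>0$ to every $\gamma_i$ and $\rho_i$, and add $(1+\Delta)\eta$ to $\gamma^2$. We may thus assume $\gamma_i,\rho_i\ge\eta$ while keeping (3.2) and $\gamma<\mu$. Fix structural $\beta,\lambda$ with $\gamma<\beta<\lambda<\mu$.

### 5.1 Learning the Lyapunov Matrices

Subsystem $i$ maintains a guess $Q_i$ for $P_i^{-1}$ in the set
$$\mathcal Q_i=\{Q=Q^\top:\ I/\overline\alpha\preceq Q\preceq I/\underline\alpha_i\}.$$
We abbreviate $|e|_i=|e|_{Q_i^{-1}}$. For $J=[A\ E\ B]$, partitioned like $z_i$, define
$$W_i(J,Q)=AQA^\top/\gamma_i+EE^\top/\rho_i-\overline\alpha BB^\top-Q.$$

A *probe* at a point $z_i$ with $|x_i|\ge1$ computes an estimate $\hat J$ within $\sigma'$ of $Df_i(z_i)$, and then proceeds as follows.

- If $W_i(\hat J,Q_i)\preceq2\sigma I$, it *succeeds*. It returns the linear map $K$ for which $p=K(e,\omega)$ minimizes $|\hat J(e,\omega,p)|_i^2+|p|^2/\overline\alpha$.
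- Otherwise it *fails*. It replaces $Q_i$ by its Frobenius projection onto the closed convex set $\{Q\in\mathcal Q_i:W_i(\hat J,Q)\preceq\sigma I\}$.

**Lemma 5.1.** There are structural $\sigma,\sigma',N_1>0$ with the following properties.

(i) Let a probe at $z_i$ return $K$. Suppose $|e_j|_j\le a$ for $j\in\{i\}\cup\mathcal N_i$, with any $Q_j\in\mathcal Q_j$ for the neighbors. Put $\omega=(e_j)_{j\in\mathcal N_i}$ and $p=K(e_i,\omega)$. Then
$$|p|\le\sqrt{\overline\alpha}\,a,\qquad|Df_i(z_i)(e_i,\omega,p)|_i\le\beta a.$$

(ii) The projection is always defined, and at most $N_1\mathsf n$ probes of subsystem $i$ fail.

**Proof.** Least squares gives
$$\min_p\Big(|Ae+E\omega+Bp|^2_{Q^{-1}}+|p|^2/\overline\alpha\Big)=|Ae+E\omega|^2_{(Q+\overline\alpha BB^\top)^{-1}}.$$
This is at most $\kappa(\gamma_i|e|^2_{Q^{-1}}+\rho_i|\omega|^2)$ for all $(e,\omega)$ if and only if
$$AQA^\top/\gamma_i+EE^\top/\rho_i\preceq\kappa(Q+\overline\alpha BB^\top). \tag{5.1}$$
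Indeed, both statements say that $(Q+\overline\alpha BB^\top)^{-1/2}[AQ^{1/2}/\sqrt{\gamma_i}\ \ E/\sqrt{\rho_i}]$ has squared norm at most $\kappa$.

(i) Since $I\preceq\overline\alpha Q_i$, success implies (5.1) for $\hat J$ with $\kappa=1+2\sigma\overline\alpha$. Choose $\sigma$ so that $\sqrt\kappa\,\gamma\le(\gamma+\beta)/2$. By (3.2), $\gamma_i|e_i|_i^2+\rho_i|\omega|^2\le\gamma^2a^2$. Hence $|p|\le\sqrt{\overline\alpha}\,a$ and $|\hat J(e_i,\omega,p)|_i\le(\gamma+\beta)a/2$. Replacing $\hat J$ by the true Jacobian adds at most $\sigma'\sqrt{\overline\alpha(1+\Delta+\overline\alpha)}\,a$. This is at most $(\beta-\gamma)a/2$ for small $\sigma'\le1$.

(ii) Apply (3.1) with $(x_i',w_i')=(x_i,w_i)+h(e,\omega)$. The quotients $(u_i'-u_i)/h$ are bounded, so we may let $h\to0$ along a subsequence. This gives (5.1) with $\kappa=1$ and $Q=P_i^{-1}$, that is, $W_i(Df_i(z_i),P_i^{-1})\preceq0$.

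Decrease $\sigma'$ so that $\sigma'(2L+1)(2/\eta+\overline\alpha)\le\sigma$. Then $W_i(\hat J,P_i^{-1})\preceq\sigma I$, so $P_i^{-1}$ belongs to every set onto which we project.

A failure lowers the largest eigenvalue of $W_i(\hat J,Q_i)$ by at least $\sigma$. It therefore moves $Q_i$ by at least $\sigma''=\sigma/(1+(L+1)^2/\eta)$. By the projection inequality, $|Q_i-P_i^{-1}|_F^2$ decreases by at least $\sigma''^2$. Its initial value is at most $\mathsf n$, so $N_1=\sigma''^{-2}$ works. ■

### 5.2 Correctness Guarantees

Define the structural constants
$$Z=\frac{1+\sqrt{\overline\alpha}\,(4L/b+1)}{\lambda-\beta},\quad h=\frac1{8\overline\alpha^{3/2}HZ^2},\quad Y=\max\{\overline\alpha,\ \sqrt{\overline\alpha}Z+4/b\},\quad\theta=\frac\beta\lambda.$$
Let $N_2$ be the least integer with $(1-h)^{N_2}\sqrt{\overline\alpha(\Delta+1)}\,LZ\le1/2$. Take $\varepsilon_0$ and $T$ from Theorem 4.3.

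> **Algorithm 1.** Set $Q_i=I/\underline\alpha_i$ and $\bar x(0)=0$. Mark all tasks $(i,t)$, $0\le t<T$, as pending. While a pending task exists, execute one with the least $t$, as follows. Here $y=(\bar x_i(t),\bar w_i(t))$.
>
> 1. Set $u=0$. If $t\ge1$, repeat $N_2$ times: probe at $(y,u)$ to obtain $K$, and replace $u$ by $(1-h)u+hKy$.
> 2. Sample at $(y,u)$ and at $(y,u+4\iota/b)$. Let $\bar u_i(t)$ be the input whose sample $\hat f_i$ has the larger norm. Set $\bar x_i(t+1)=\hat f_i/\lambda$.
> 3. If $t\ge1$, probe at $(y,\bar u_i(t))$, and store the returned map as block row $i$ of $K(t)$. Mark the task as completed.
>
> If a probe fails, abort the task. Mark as pending every task $(j,t')$ such that $j=i$ or a directed path of at most $t'$ links leads from $i$ to $j$.

**Theorem 5.2.** Let Assumptions 2.2 and 2.3 and conditions (3.1)–(3.2) hold, with known gains and bounds. For every $\mu\in(\gamma,1)$ there are constants $N_0,c,C,C'>0$, depending only on $L,H,b,\Delta,\overline\alpha,\gamma,\mu$, with the following property. If $\mathsf d\le c/\mathsf n$, Algorithm 1 stops after at most
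$$N_0\,\mathsf n^2\quad\text{samples of each subsystem},$$
and its output makes controller (4.2) achieve (2.3) for every $\mathsf v\ge0$. If the $P_i$ are known and one starts from $Q_i=P_i^{-1}$, then $N_0\mathsf n$ samples per subsystem suffice.

**Proof.** Choose $c$ so that, at points of norm at most $\sqrt{\Delta+2}\,Y$, samples have error at most $\lambda\varepsilon_0\le1$ and (2.2) gives accuracy $\sigma'$. The bounds below show that only such points occur in Steps 1–3.

We claim that each completed task satisfies, for the current $Q_i$,
$$|\bar x_i(t+1)|\ge1,\qquad|\bar x_i(t+1)|_i\le Z,\qquad|\bar u_i(t)|\le Y. \tag{5.2}$$
A change of $Q_i$ resets all tasks of subsystem $i$ and all tasks that use their outputs, directly or indirectly. It therefore suffices to prove (5.2) for one successful execution whose predecessors satisfy it.

Let $t\ge1$ and put $\ell(u)=|f_i(y,u)|_i$. Lemma 5.1(i), with $a=Z$, keeps $|u|\le\sqrt{\overline\alpha}Z$ throughout Step 1. Apply (2.1) with $z=(y,u)$ and $\zeta=(y,Ky)$. Together with the lemma, this gives
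$$\ell(u_{\rm new})\le(1-h)\ell(u)+h\beta Z+4\overline\alpha^{3/2}HZ^2h^2=(1-h)\ell(u)+h(\beta Z+1/2).$$
Since $\ell(0)\le\sqrt{\overline\alpha(\Delta+1)}\,LZ$, Step 1 ends with $\ell(u)\le\beta Z+1$. For $t=0$ it ends with $\ell(u)=0$.

By (A3), the two true values in Step 2 are at least $4$ apart. One has norm at least $2$, so the selected sample has norm at least $1$. Moreover,
$$\lambda|\bar x_i(t+1)|_i\le\beta Z+1+\sqrt{\overline\alpha}\,(4L/b+1)=\lambda Z.$$
This proves (5.2).

We next count samples. At most $(\Delta+1)^T$ subsystems lie within $T$ links upstream of a given one, counting that subsystem itself. By Lemma 5.1(ii), each task is started at most $1+(\Delta+1)^TN_1\mathsf n$ times. An execution uses at most $(N_2+1)(\mathsf n+1)+2$ samples, and a subsystem has $T$ tasks. This proves termination and the quadratic bound. If $Q_i=P_i^{-1}$ initially for all $i$, no probe fails and the bound is linear.

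At termination, put $\|e\|_t=\max_i|e_i|_i$ for all $t$. By (5.2), the sampling accuracy and Lemma 5.1(i), the output is a $(Y,\theta,\varepsilon_0)$-carrier of length $T$. Theorem 4.3 completes the proof. ■

**Remark 5.3.** Block row $i$ of $K(t)$ involves only $x_i$ and $w_i$. The only global quantity in (4.2) is $\max_i|x_i|$, needed once per period. The learned matrices $Q_i^{-1}$ need not satisfy (3.1) away from the carrier. □

## 6. Systems with Arbitrary Incremental Control Lyapunov Functions

Let $\mathcal M=1$ and $\Delta=0$, and assume Definition 3.2 with known $C_0,\gamma$. Given $\mu\in(\gamma,1)$, put $\lambda=(\gamma+\mu)/2$ and $\Gamma=2C_0^2/(\mu-\gamma)$. In this section, *polynomial* means bounded by a fixed polynomial in $L,H,1/b,C_0,1/(\mu-\gamma)$.

For matrices $J(t)$, $t_0\le t<\tau$, consider the linear-quadratic problem
$$|e|_{P(t)}^2=\min\Big\{\sum_{j=t}^{\tau-1}|\zeta(j)|^2+|\xi(\tau)|^2:\ \zeta=(\xi,p),\ \xi(t)=e,\ \xi(j+1)=J(j)\zeta(j)\Big\}.$$
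The Riccati recursion gives $P(t)\succeq I$ and optimal gains $K(t)$, with $P(\tau)=I$ and
$$|e|^2_{P(t)}=|(e,K(t)e)|^2+|J(t)(e,K(t)e)|^2_{P(t+1)}. \tag{6.1}$$
If all $P(t)\preceq\Gamma'I$, then $|K(t)|\le\sqrt{\Gamma'}$, and the optimal closed loop contracts the norms $|\cdot|_{P(t)}$ by the factor $1-1/(2\Gamma')$. If, in addition, the $J(t)$ are within $1/(4\Gamma'^{3/2})$ of the Jacobians of $g$ along a chain, then
$$\text{the chain is }\big(\sqrt{\Gamma'},\ 1-1/(4\Gamma')\big)\text{-stabilized by }K(t)\text{ and }|\cdot|_{P(t)}. \tag{6.2}$$

The next lemma transfers stabilizability from exact solutions to measured chains, uniformly in their length.

**Lemma 6.1.** There is $\varepsilon_1\in(0,1/(4(2\Gamma)^{3/2})]$, with $1/\varepsilon_1$ polynomial, such that the following holds. For every $\varepsilon_1$-chain and all $J(t)$ within $\varepsilon_1$ of $Dg(\bar z(t))$, one has $P(t)\preceq2\Gamma I$ for all $t$.

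**Proof.** First consider an exact solution of $g$ with nonzero states before time $\tau$. Denote its Jacobians, Riccati matrices and gains by $J^*,P^*,K^*$. Perturb the state at time $t$ by $he$. After rescaling, Definition 3.2 gives a solution of $g$ whose deviation $k$ steps later is at most $C_0(\gamma/\lambda)^kh|e|$. Divide by $h$ and pass to a subsequence as $h\to0$. The limit solves the linearized equation and has cost at most $C_0^2|e|^2/(1-\gamma^2/\lambda^2)$. Thus $P^*(t)\preceq\Gamma I$.

For the chain, we use backward induction. Suppose $P(j)\preceq2\Gamma I$ for $j>t$. Using zero input at time $t$ gives $P(t)\preceq\Gamma'I$, where $\Gamma'=1+2\Gamma(\Lambda+1)^2$. For small $\varepsilon_1$, (6.2) applies on $[t,\tau]$. Let $Y,\theta',r$ be the corresponding constants of Lemma 4.2.

Start an exact solution at $\bar x(t)$ under the feedback $u=\bar u(j)+K(j)(x-\bar x(j))$. By Lemma 4.2, its deviation satisfies $|e(j)|_{P(j)}\le Y\varepsilon_1/(1-\theta')$, provided this number is at most $r$. Its states before $\tau$ are then nonzero. By (6.1) and (A2),
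$$|J^*(j)-J(j)|\le\varepsilon_2:=\varepsilon_1\big(1+\Lambda Y/(1-\theta')\big).$$
Choose $\varepsilon_1$ so that also $\Gamma(2\Lambda+1)\varepsilon_2\le1/2$. For $\zeta=(e,K^*(j)e)$, identity (6.1) for the exact solution then gives
$$\tfrac12|\zeta|^2+|J(j)\zeta|^2_{P^*(j+1)}\le|e|^2_{P^*(j)}.$$
Summing shows that the gains $K^*$, applied to the matrices $J$, have cost at most $2\Gamma|e|^2$. Hence $P(t)\preceq2\Gamma I$. Every restriction on $1/\varepsilon_1$ was polynomial and independent of $t$ and $\tau$. ■

Put $a=3+4\Lambda/b$, $Z=2\sqrt{2\Gamma}\,a$ and $Z'=(\Lambda+2)Z$.

**Lemma 6.2.** Let $0<\varepsilon\le\varepsilon_1$ and $1\le|\bar x(0)|\le a$. One can compute an $\varepsilon$-chain from $\bar x(0)$, on some interval $[0,\tau]$ with $\tau\ge1$, such that
$$|\bar z(t)|\le Z'+4/b,\qquad1\le|\bar x(\tau)|\le a.$$
This takes at most $N\mathsf n$ samples if $\mathsf d\le1/(N\mathsf n)$, where $N$ is polynomial in $1/\varepsilon$ and the parameters above.

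**Proof.** Stack the current chain into one vector $\mathbf z$, starting with $\tau=0$. Put $h=\varepsilon/(8\Lambda Z'^2)$. While all of $\bar x(0),\dots,\bar x(\tau)$ have norm at least $1$, perform one of two operations.

*Extension.* If $|\mathbf z|\le Z$, append the input $0$ and the next state, measured within $\varepsilon$. The new vector has norm at most $Z'$.

*Averaging.* If $|\mathbf z|>Z$, estimate the Jacobians of $g$ along the chain within $\varepsilon/Z$. Let $\boldsymbol\zeta$ be the stacked optimal linear-quadratic solution from $\bar x(0)$. Lemma 6.1 gives $|\boldsymbol\zeta|\le Z/2$. Replace $\mathbf z$ by $(1-h)\mathbf z+h\boldsymbol\zeta$. This fixes $\bar x(0)$ and lowers $|\mathbf z|$ by at least $hZ/2$. By (2.1), each new one-step error is at most
$$(1-h)\varepsilon+h\cdot\frac\varepsilon Z\cdot\frac Z2+\Lambda h^2(2Z')^2=\varepsilon.$$

An extension requires $\tau+1\le|\mathbf z|^2\le Z^2$. There are thus at most $Z^2$ extensions, each followed by at most $2Z'/(hZ)$ averaging steps. So the loop stops, and $|\mathbf z|\le Z'$ throughout.

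Truncate at the first $\tau$ with $|\bar x(\tau)|<1$. Then $\tau\ge1$ and $|g(\bar z(\tau-1))|\le2$. Add $4\iota/b$ to the last input and measure the final state again. By (A1) and (A3), the true value moves by between $4$ and $4\Lambda/b$. The new final state therefore has norm in $[1,a]$. The sample and noise bounds follow from (2.2). ■

**Theorem 6.3.** Let a single system satisfy Assumptions 2.2 and 2.3 and be $(C_0,\gamma)$-incrementally stabilizable, with known $C_0,\gamma$. For every $\mu\in(\gamma,1)$ there is a polynomial $N_0$ with the following property. If $\mathsf d\le1/(N_0\mathsf n)$, then $N_0\mathsf n$ samples suffice to compute a controller (4.2) achieving (2.3) for any prescribed $\mathsf v\ge0$. The overshoot $C$ and the period $T$ are polynomial, and none of $N_0,C,C',T$ depends on $\mathsf n$.

**Proof.** Set $Y=Z'+4/b$ and $\theta=1-1/(8\Gamma)$. Take $\varepsilon_0,T,C_1$ from Theorem 4.3 and put $\varepsilon=\min\{\varepsilon_0,\varepsilon_1\}$. The numbers $1/\varepsilon$, $C_1$ and $T\le2+2\log C_1/(\mu-\gamma)$ are polynomial.

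Let $\bar u(0)=4\iota/b$, and let $\bar x(1)$ be $g(0,\bar u(0))$ measured within $\varepsilon$. Its norm lies in $[1,a]$. Concatenate at most $T$ chains from Lemma 6.2 and truncate at time $T$. Estimate the Jacobians along the result within $\varepsilon$, and compute the Riccati gains. By Lemma 6.1 and (6.2), this is a $(Y,\theta,\varepsilon_0)$-carrier. Theorem 4.3 applies. ■

For systems that are smooth on the whole unit sphere, (A3) can be removed.

**Corollary 6.4.** Suppose $f$ is differentiable at every $z\ne0$ and (A2) holds with $|z|$ in place of $|x|$. Then Theorem 6.3 holds without (A3), for a controller with an additional one-step input memory.

**Proof.** First replace $\gamma$ by $(\gamma+\mu)/2$, so that $1/\gamma$ is polynomial. Consider the delayed system $(x,p)^+=(f(x,p),u)$. It satisfies Assumption 2.2 with constants $L+1$, $H$ and $b=1$, and each of its samples costs one sample of $f$. Applying Definition 3.2 from time $1$ shows that it is $(2C_0L/\gamma,\gamma)$-incrementally stabilizable. Apply Theorem 6.3 and initialize $p(0)=0$. ■

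## 7. Case Study: An Underactuated Ring Network

The following analytic example illustrates the class covered by Theorem 5.2. Let $x_i=(p_i,q_i)\in\mathbb R^n\times\mathbb R^n$, let $w_i=x_{i-1}$ on a ring, and let
$$p_i^+=2p_i+q_i+\varphi_i(x_i,w_i),\qquad q_i^+=\psi_i(x_i,w_i)+u_i.$$
The unknown maps $\varphi_i,\psi_i$ are homogeneous of degree one and satisfy (A2). Their Lipschitz constants are at most $0.1$ and an arbitrary $L_\psi$, respectively. Condition (A3) holds with $b=1$.

Mark differences by a tilde and take $\mathcal S_i=9|\tilde p_i|^2+72|2\tilde p_i+\tilde q_i|^2$. Then $|\tilde x_i|^2\le\mathcal S_i\le369|\tilde x_i|^2$. Choose $u_i'$ so that $2\tilde p_i^++\tilde q_i^+=0$. This gives
$$\mathcal S_i^+\le\mathcal S_i/4+0.18(\mathcal S_i+|\tilde w_i|^2),\qquad|\tilde u_i|^2\le(5+L_\psi)^2(\mathcal S_i+|\tilde w_i|^2).$$
Thus (3.1) and (3.2) hold with $\underline\alpha_i=1$, $\overline\alpha=50(5+L_\psi)^2$, $\gamma_i=0.45$, $\rho_i=0.2$ and $\gamma^2=0.65$. Theorem 5.2 gives δ-GAS with rate $0.81$ from $O(n^2)$ samples per subsystem, uniformly in the ring size.

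### 7.1 Sample Complexity Analysis

Let $\mathcal F_n$ be the class of single systems $x^+=\varphi(x)+u$ on $\mathbb R^n$, $n\ge2$, satisfying (A1) and (A2) with sufficiently large absolute constants $L,H$. These systems satisfy (A3) with $b=1$. They also satisfy (3.1) with $P_1=I$, $\overline\alpha=4L^2$ and $\gamma_1=1/4$. Theorems 5.2 and 6.3 therefore apply with absolute constants. Part (a) below adapts the construction of Chen and Hazan (2021).

**Proposition 7.1.** Consider a deterministic learner that takes at most $N$ exact samples of each system in $\mathcal F_n$.

(a) Suppose it always returns a deterministic causal controller, possibly adaptive, with $|x(k)|\le C|x(0)|$ for all $k$ and $x(0)$. Then $N\ge n-2-2\log_2C$.

(b) Suppose it always returns a static feedback whose closed-loop map $F$ satisfies $\mathcal S(F(x)-F(x'))\le\mathcal S(x-x')$ for all $x,x'$. Here $\mathcal S$ is continuous, positive definite and homogeneous of degree two, and may depend on the system. Then $N\ge e^{n/8}$.

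**Proof.** Run the learner on $\varphi=0$. It returns the same controller for every $\varphi$ that vanishes at the sampled states.

(a) Let $V$ be the span of these states, and assume $N<n$. Choose a unit vector $q_0\perp V$ and set $x(0)=q_0$. Once the controller has chosen $u(k)$, pick a unit vector $q_{k+1}$ orthogonal to $V$, to $q_0,\dots,q_k$ and to $u(0),\dots,u(k)$. Define $\varphi(x)=2\sum_j\langle q_j,x\rangle q_{j+1}$, a linear map of norm at most $2$ that vanishes on $V$.

The construction is consistent, because every $q_j$ with $j>k$ is orthogonal to $x(k)$. Induction gives $\langle q_k,x(k)\rangle=2^k$. The vector $q_k$ exists as long as $N+2k<n$. Hence $C\ge2^{\lfloor(n-N-1)/2\rfloor}$, which proves (a).

(b) For $x\ne0$, the unit vectors $q$ with $\langle q,x\rangle\ge|x|/2$ have normalized measure at most $e^{-n/8}$ (Ball 1997, Lemma 2.2). If $N<e^{n/8}$, some $q$ avoids these caps for all nonzero sampled states. Fix a smooth $\chi$ equal to $0$ below $1/2$ and to $1$ above $3/4$, and put
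$$\varphi_\pm(x)=\pm3\,\chi\big(\langle q,x\rangle/|x|\big)\,x,\qquad\varphi_\pm(0)=0.$$
Both maps vanish at the sampled states and satisfy (A1) and (A2) with absolute constants. They therefore receive the same feedback $\kappa$.

The Lyapunov inequality makes $\varphi_\pm+\kappa$ Lipschitz, so $\kappa$ is Lipschitz. By Rademacher's theorem, it has a derivative $J$ at some point with $\langle q,x\rangle>3|x|/4$. Linearizing the two Lyapunov inequalities there shows that $J+3I$ and $J-3I$ both have spectral radius at most $1$. No eigenvalue of $J$ can be within $1$ of both $3$ and $-3$, a contradiction. ■

On $\mathcal F_n$, the carrier controller thus needs $O(n)$ samples, which is the optimal order at dimension-free overshoot. The direct control analogue of the certificate of Zaker et al. (2025) needs exponentially many samples, even when they are exact and chosen adaptively.

## 8. Conclusion

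Under Assumptions 2.2 and 2.3, global incremental stabilization of an unknown homogeneous system reduces to finding one finite trajectory and stabilizing its linearization. For a single exponentially incrementally stabilizable system, the number of samples is linear in the dimension. For bounded-degree networks with quadratic control Lyapunov functions and a small-gain condition, the number per subsystem is quadratic in the subsystem dimension and independent of the network size.

The constants have not been optimized, and the network constant contains the factor $(\Delta+1)^T$. It remains open whether the network count can be made linear when the $P_i$ are unknown, whether quadratic functions are needed there, and whether the broadcast can be removed while keeping the overshoot independent of the network size.
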